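# Sharp bounds on the restoration error of approximate signal priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hyvärinen analysed, to first order, the error that an imperfect prior causes in maximum a posteriori (MAP) restoration. For infinitesimal gaussian noise, the error is the noise energy, minus a gain given by Fisher information, plus a loss given by the score matching distance. We determine how much of this decomposition survives at finite noise. For every log-concave model, smooth or not, it holds at every noise level as an inequality without remainder, provided that in dimension $n$ the gain is divided and the loss multiplied by a factor of order $\sqrt n$. Both factors are necessary. If the model prior is raised to a power $\beta\in[1/2,1]$, the optimal factor is of order $1/(1-\beta+n^{-1/2})$, so any fixed tempering removes the dependence on dimension. We also give a sharp bound for general corruption processes, and prove the small-noise expansion for nonsmooth models.

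## 1 Introduction

### 1.1 Restoration with an approximate prior

A signal $s\in\mathbb R^n$ is drawn from a distribution $p_0$, and a corrupted version $x$ is observed. The signal is restored by MAP estimation, with a model $q$ in place of $p_0$. How large is the error, and which measure of fit of $q$ controls it?

The main theorem of Hyvärinen (2008) answers this to first order, assuming that the log-densities are differentiable and the error is small. (We use the theorem numbers of the 2006 preprint.) For white gaussian noise of variance $\sigma^2\to0$, his Theorems 1, 3 and 5 give the mean squared error as

$$R=n\sigma^2-\sigma^4I_0+\sigma^4D+\text{higher-order terms}.\tag{1}$$

Here $I_0=E\|\nabla\log p_0(s)\|^2$ is the Fisher information, and $D=E\|\nabla\log p_0(s)-\nabla\log q(s)\|^2$ is the score matching distance (Hyvärinen, 2005). There is no cross term between noise and model error. The remainder is not quantified, so (1) gives no guarantee at any given noise level.

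### 1.2 Infinitesimal vs. finite noise

For the posterior mean, finite noise is well understood. Equation (1) becomes exact if $I_0$ and $D$ are computed from the noisy densities (Brown, 1971; Raphan and Simoncelli, 2011; Vincent, 2011). Moreover, adding noise does not increase $D$ when $q$ is log-concave (Wibisono, 2025). However, the posterior mean is the MAP estimator of a different prior (Gribonval, 2011; see Liang et al., 2026, for a small-noise comparison), so these results do not apply to the MAP estimator of $q$.

For that estimator, Burger and Lucka (2014) and Pereyra (2019) study Bregman losses under an exact model. Oymak and Hassibi (2016) bound the error at a fixed signal in terms of the subdifferential of the penalty. Shoushtari et al. (2022) compare two priors whose ratio is bounded.

The best finite-noise bound in terms of $D$ that we know comes from combining two facts on strongly log-concave distributions. One bounds the mean squared distance to the mode (Durmus and Moulines, 2019). The other bounds Wasserstein distance by score matching distance (Huggins et al., 2018). For log-concave $q$, together they give

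$$R\le n\sigma^2+2\sigma^3\sqrt{nD}+\sigma^4D.\tag{2}$$

Both features of (1) are lost. There is a cross term of order $\sigma^3$, and there is no gain, so (2) never shows that restoration helps.

### 1.3 Sharp bounds on the error

Let $R_\beta$ be the error of the MAP estimator with prior $q^\beta$, and let $I_\sigma$ be the Fisher information of the noisy signal. We prove that for every log-concave $q$, every $p_0$, every $\sigma>0$ and every $\beta\in[1/2,1]$,

$$R_\beta\le n\sigma^2-c\,\kappa\,\sigma^4I_\sigma+\frac C\kappa\,\sigma^4D,\qquad \kappa=1-\beta+\frac1{\sqrt n},\tag{3}$$

where $c,C>0$ are universal constants. We also prove that $\kappa$ has the optimal order in both places.

## 2 Restoration error under general corruption

### 2.1 Data model

The signal $s$ is drawn from $p_0$, and then $x$ is drawn from a known density $p(x|s)$. The model is a probability density $q=e^{-V}$, where $V$ is lower semicontinuous and may equal $+\infty$. Thus $\ell_1$ penalties and hard constraints are allowed. Let $\Omega$ be the interior of $\{V<\infty\}$.

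If $p_0$ is concentrated on $\Omega$ and equals $fq$ there, with $f$ locally Lipschitz, we put

$$h=\nabla\log f,\qquad D=E\|h(s)\|^2 .$$

Otherwise we put $D=\infty$. The vector $h$ is the difference $\psi_0-\psi$ of the score functions of $p_0$ and $q$. Expectations are under the true distribution, and $\|v\|_M^2=v^TMv$.

### 2.2 Analysis of the estimation error

We begin with a version of Hyvärinen's Theorem 1 that does not require the error to be small. It is proven in Appendix A.

**Theorem 1** *Let $D<\infty$. Assume that $V(s)-\log p(x|s)-\frac12\|s\|_M^2$ is convex and lower semicontinuous in $s$, for a positive definite matrix $M=M(x)$. Let $\hat s$ be the MAP estimate, and put*

$$e^2=E\{\|\hat s-s\|_M^2\mid x\},\qquad j^2=E\{\|M^{-1}h(s)\|_M^2\mid x\}.$$

*Then, almost surely,*

$$e^2\le n+je,\qquad\text{that is,}\qquad e\le\tfrac12\big(j+\sqrt{j^2+4n}\big).\tag{4}$$

The vector $M^{-1}h$ plays the role of Hyvärinen's model error $\mathcal E_1$. Equality holds in (4) when the model posterior is $N(0,M^{-1})$ and the true posterior is $N(0,kM^{-1})$ with $k\ge1$.

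For white gaussian noise and convex $V$, we can take $M=\sigma^{-2}\mathbf I$ and average over $x$ to obtain

$$R\le n\sigma^2+\sigma^2\sqrt{DR}.\tag{5}$$

This halves the cross term of (2). Removing it, and recovering the gain, takes different arguments.

## 3 Case of gaussian noise of any variance

### 3.1 Notation

From now on $x=s+\sigma z$, where $z\sim N(0,\mathbf I)$ is independent of $s$. For $0<\beta\le1$, define

$$\hat s_\beta(x)=\arg\min_v\Big\{\frac{\|x-v\|^2}{2\sigma^2}+\beta V(v)\Big\},\qquad R_\beta=E\|\hat s_\beta-s\|^2 .$$

Ordinary MAP estimation is the case $\beta=1$. Let $p_\sigma$ and $q_\sigma$ be the convolutions of $p_0$ and $q$ with the noise density, and put

$$I_\sigma=E\|\nabla\log p_\sigma(x)\|^2,\qquad D_\sigma=E\|\nabla\log p_\sigma(x)-\nabla\log q_\sigma(x)\|^2 .$$

The true posterior mean is $m_0(x)=x+\sigma^2\nabla\log p_\sigma(x)$, and every estimator $\hat s$ satisfies

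$$E\|\hat s-s\|^2=R_*+E\|\hat s-m_0\|^2,\qquad R_*=n\sigma^2-\sigma^4I_\sigma\tag{6}$$

(Brown, 1971). Hence $\sigma^4I_\sigma$ is the largest gain that any method can achieve.

### 3.2 Decomposition without remainder

The following theorem, proven in Appendix B, is our main result.

**Theorem 2** *Let $n\ge1$ and $\sigma>0$, and let $p_0$ be any probability distribution.*

*(a) Assume that $V+\frac\lambda2\|\cdot\|^2$ is convex, where $0\le\lambda<\sigma^{-2}$, and put $\tau^2=\sigma^2/(1-\lambda\sigma^2)$. Then*

$$R_1\le n\tau^2-\frac{\sigma^4I_\sigma}{50\sqrt n}+150\sqrt n\,\sigma^4D_\sigma,\qquad\text{and}\qquad\sigma^4D_\sigma\le\tau^4D.\tag{7}$$

*(b) Assume that $V$ is convex and $0<\beta<1$. Then*

$$R_\beta\le n\sigma^2-\frac{\beta^2(1-\beta)}2\,\sigma^4I_\sigma+\frac{2\beta^2}{1-\beta}\,\sigma^4D.\tag{8}$$

*(c) There are universal constants $c,C>0$ such that (3) holds for all convex $V$ and all $\beta\in[1/2,1]$.*

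For log-concave models, $\tau=\sigma$ in (7). The case $\lambda>0$ covers models such as Student priors up to an explicit noise level. The first inequality in (7) also applies to singular $p_0$, for example exactly sparse signals, where $D$ is infinite but $D_\sigma$ can be finite.

Some convexity is needed. A tall, narrow spike in the prior can attract the MAP estimate from arbitrarily far away, even when $q=p_0$.

At $\beta=1/2$, part (b) takes a form close to (1), in every dimension and at every noise level:

$$R_{1/2}\le n\sigma^2-\tfrac1{16}\sigma^4I_\sigma+\sigma^4D.\tag{9}$$

The theorem extends to observations $As+\text{noise}$, where $A$ is injective and the noise is gaussian with invertible covariance $\Lambda$. Put $M=A^T\Lambda^{-1}A$ and apply it, with $\sigma=1$, to the signal $M^{1/2}s$. The error is then measured in $\|\cdot\|_M$, and $D$ becomes the weighted distance $E\|M^{-1}h\|_M^2$.

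### 3.3 Relationship to the small-noise expansion

For fixed $p_0$ and $q$, the coefficients of (1) are recovered in the limit, with no differentiability assumption on the model. In Appendix C we prove:

**Theorem 3** *Assume that $V$ is convex, $D<\infty$, and $\sqrt{p_0}\in H^1(\mathbb R^n)$, which means that $I_0$ is finite. Then, as $\sigma\to0$,*

$$R_1=n\sigma^2-\sigma^4I_0+\sigma^4D+o(\sigma^4).$$

## 4 Optimality of the bounds

### 4.1 Matching lower bounds

The factor $\kappa$ is invisible in Theorem 3, but no uniform bound can avoid it. By scaling we may take $\sigma=1$. The following is proven in Appendix D.

**Theorem 4** *Let $\sigma=1$, $n\ge256$ and $\beta\in[1/2,1]$.*

*(a) For every number $D\ge0$, there are log-concave densities $p_0$ and $q$ with score matching distance $D$ such that*

$$R_*\le2,\qquad R_\beta\ge\Big(1-\frac8{\sqrt n}\Big)r^2,$$

*where $r$ is the positive root of $r^2=\beta(n+r\sqrt D)$.*

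*(b) Suppose that $A_1,A_2\ge0$ are such that $R_\beta\le n-A_1I_1+A_2D$ for all log-concave $p_0$ and $q$ on $\mathbb R^n$ with $D<\infty$. Then*

$$A_1\le9\kappa,\qquad A_2\ge\frac1{545\,\kappa}.$$

For $\beta=1$, inequality (5) says exactly that $R_1\le r^2$. So the worst-case error of MAP denoising at any given score matching distance is determined up to a factor $1-8/\sqrt n$.

### 4.2 Denoising capacity with an exact model

Hyvärinen interprets Fisher information as the structure in the data that a denoiser can use. At finite noise, MAP estimation may use very little of it.

Suppose that $q=p_0$ is log-concave and $n\ge256$. Since $\sigma^4I_\sigma\le n\sigma^2$, Theorems 2(a) and 4(a) give

$$n-8\sqrt n-2\ \le\ \sup_{p_0}\frac{R_1-R_*}{\sigma^2}\ \le\ n-\frac{\sqrt n}{50}.$$

Thus the MAP estimator always achieves at least a fraction $1/(50\sqrt n)$ of the optimal gain, and for some priors only a fraction of that order. With the penalty halved, it achieves at least $1/16$ of the optimal gain, by (9).

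## 5 Conclusion

We have replaced the first-order analysis of MAP restoration by inequalities that hold at finite noise. For log-concave models, the model enters these bounds through the score matching distance, so score matching minimizes them at all noise levels at once. The price of uniformity is a factor of order $\sqrt n$ for ordinary MAP estimation, and a constant once the prior is tempered. These orders are optimal. We do not claim that the numerical constants in Theorem 2 are.

## A Proof of Theorem 1

The lemma below adapts a standard integration by parts (Durmus and Moulines, 2019; Pereyra, 2019) to wrong and nonsmooth models.

**Lemma 1** *Let $W$ be strongly convex. Let $\nu\propto fe^{-W}$ be a probability density on the interior of $\{W<\infty\}$, with $f$ locally Lipschitz and $h=\nabla\log f\in L^2(\nu)$. Then $\nu$ has finite second moments, and for every $v$ with $W(v)<\infty$,*

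$$E_\nu\langle\nabla W(s),s-v\rangle\le n+E_\nu\langle h(s),s-v\rangle.\tag{10}$$

*Proof.* Since $W$ is strongly convex, it is bounded below, and for some constants $c_1>0$ and $c_2$,

$$\langle\nabla W(s),s-v\rangle\ge W(s)-W(v)+c_1\|s-v\|^2\ge c_1\|s-v\|^2-c_2.\tag{11}$$

Use polar coordinates $s=v+t\omega$. A ray that meets the interior of the domain does so in an interval $0<t<t_\omega$. On almost every such ray,

$$\frac d{dt}(t^n\nu)=\big(n+\langle h-\nabla W,s-v\rangle\big)\,t^{n-1}\nu\quad\text{a.e.}$$

Integrate from $t_0$ to $t_1<\min(t_\omega,L)$. The boundary term at $t_1$ is nonnegative. The one at $t_0$ tends to zero along some sequence $t_0\to0$, because $t^{n-1}\nu$ is integrable.

Letting $t_1$ increase and integrating over $\omega$ gives (10) with both sides restricted to $\|s-v\|<L$. By (11) and Cauchy–Schwarz, the restricted second moments are bounded in $L$. Now let $L\to\infty$. ∎

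To prove the theorem, take $W=V-\log p(x|\cdot)$ and $v=\hat s$. Then $\nu$ is the true posterior. Since $0\in\partial W(\hat s)$, we have $\langle\nabla W(s),s-\hat s\rangle\ge\|s-\hat s\|_M^2$. Cauchy–Schwarz on the right-hand side of (10) gives (4). ∎

## B Proof of Theorem 2

Write $\|F\|_2^2=E\|F\|^2$. We use three known facts.

* **(F1)** The proximal map of a proper lower semicontinuous convex function is the gradient of a convex function and is 1-Lipschitz. The same holds for the identity minus this map (Moreau, 1965). Their Jacobians are thus symmetric a.e., with eigenvalues in $[0,1]$.
* **(F2)** Let $\pi\propto e^{-W}$ with $W-\frac12\|\cdot\|^2$ convex. Then the covariance of $\pi$ is at most $\mathbf I$ (Brascamp and Lieb, 1976). If $\nu\propto f\pi$, the squared distance between the means of $\nu$ and $\pi$ is at most $E_\nu\|\nabla\log f\|^2$, by the transport and logarithmic Sobolev inequalities (Bobkov and Ledoux, 2000).
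* **(F3)** For a Lipschitz field $F$ and standard gaussian $z$, the variable $\operatorname{div}F(z)-\langle z,F(z)\rangle$ has mean zero and variance $E\|F\|^2+E\operatorname{tr}[(\nabla F)^2]$ (Stein, 1981; Bellec and Zhang, 2021).

### B.1 Part (a)

A single posterior can give equality in Theorem 1. The idea is that two nearby posteriors cannot both do so if the mean is far from the mode.

Rescale so that $\tau=1$, and hence $\sigma\le1$. Put $U=V+\frac\lambda2\|\cdot\|^2$ and $y=x/\sigma^2$. The model posterior is proportional to $\exp(-U(s)-\frac12\|s-y\|^2)$. Regard its mode $\hat s$, mean $m$ and covariance $\Sigma=\nabla m$ as functions of $y$, and define

$$g=y-\hat s\in\partial U(\hat s),\qquad a=m-\hat s,\qquad\Gamma=n-\operatorname{tr}\Sigma,\qquad B=\Gamma-\|a\|^2 .$$

By (F1) and (F2), $\nabla a=\nabla g-(\mathbf I-\Sigma)$ is a difference of two symmetric matrices with eigenvalues in $[0,1]$. Hence $a$ is 1-Lipschitz, and

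$$\operatorname{tr}[(\nabla a)^2]\le\operatorname{div}g+\Gamma=2\Gamma+\operatorname{div}a.\tag{12}$$

**Step 1: a two-point inequality.** Apply Lemma 1 to the model posterior, with $f=1$. Using $U(s)-U(v)\le\langle\nabla U(s),s-v\rangle$, Jensen's inequality and $m-y=a-g$, we get

$$U(m)\le U(v)+\Gamma-\langle a-g,m-v\rangle.\tag{13}$$

For $v=\hat s$, this reads

$$U(m)\le U(\hat s)+\langle g,a\rangle+B.\tag{14}$$

Since $g\in\partial U(\hat s)$, it follows that

$$B\ge0,\qquad\|a\|^2\le\Gamma\le n.\tag{15}$$

Let primes denote values at a second point $y'$, and write $\delta g=g'-g$, and similarly for the other quantities. Convexity gives $U(\hat s')\ge U(\hat s)+\langle g,\delta\hat s\rangle$. Therefore, for every $u$,

$$U(u)\ge U(\hat s)+\langle g,\delta\hat s\rangle+\langle g',u-\hat s'\rangle.\tag{16}$$

Combine (16) at $u=m$ with (14). Then combine (16) at $u=m'$ with (13) written at $y'$ for $v=\hat s$. The results are

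$$B\ge\langle\delta g,a\rangle-\langle\delta g,\delta\hat s\rangle,\qquad B'\ge\langle\delta\hat s,a'\rangle-\langle\delta g,\delta\hat s\rangle .$$

Now $\delta g+\delta\hat s=\delta y$, so $\langle\delta g,\delta\hat s\rangle\le\frac14\|\delta y\|^2$. Also $\langle\delta\hat s,\delta a\rangle\ge-\|\delta y\|^2$. Adding the two inequalities gives

$$B(y)+B(y')\ge\langle y'-y,a(y)\rangle-\tfrac32\|y'-y\|^2.\tag{17}$$

**Step 2: the error in terms of $EB$.** Since $\sigma\le1$, the vector $y$ has the law of $y^\circ+z'$, with $z'$ standard gaussian and independent of $y^\circ$. Its density $\mu$ therefore satisfies $\nabla^2\log\mu\succeq-\mathbf I$, and

$$\zeta:=-\nabla\log\mu(y)=E\{z'\mid y\}=x-m_0 .$$

Put

$$w=m_0-m,\quad d=\|w\|_2,\quad K=n-R_*,\quad\alpha=\|a\|_2,\quad\gamma=E\Gamma,\quad b=EB=\gamma-\alpha^2 .$$

Since $m=x+\sigma^2\nabla\log q_\sigma(x)$, we have $d^2=\sigma^4D_\sigma$. Applying (F2) to the two posteriors gives $d^2\le D$, which is the second claim in (7). We may now assume $d<\infty$. By (6),

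$$K=n-n\sigma^2+\|\zeta\|_2^2\ge\|\zeta\|_2^2=\sigma^4I_\sigma .$$

Apply (F3), conditionally on $y^\circ$, to the Lipschitz field $\sigma^2y-m=\zeta+w$. This gives $n\sigma^2-n+\gamma=E\langle\zeta,\zeta+w\rangle$, that is, $\gamma=K+E\langle\zeta,w\rangle$. Hence

$$|\gamma-K|\le d\sqrt K,\qquad\alpha\le\sqrt\gamma\le\sqrt K+d/2.\tag{18}$$

By (6) and (18),

$$R_1=n-K+\|w+a\|_2^2\le n-b+3d\sqrt K+2d^2.\tag{19}$$

**Step 3: averaging the two-point inequality.** Let $\varepsilon=1/(5\sqrt n)$. The map $T(y)=y+\varepsilon a(y)$ is a bi-Lipschitz bijection of $\mathbb R^n$. Put

$$L(y)=\frac{\mu(T(y))\det\nabla T(y)}{\mu(y)} .$$

A change of variables gives $b=E\{B(T(y))L(y)\}$. Using $B\ge0$, then (17) and $1-\frac32\varepsilon\ge0.7$, we obtain

$$2b\ge E\{(B+B\circ T)\min(1,L)\}\ge0.7\,\varepsilon\,E\{\|a\|^2\min(1,L)\}.\tag{20}$$

Let $\xi=\operatorname{div}a-\langle\zeta,a\rangle$. Use $\nabla^2\log\mu\succeq-\mathbf I$, the inequality $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, and (15). They give

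$$\log L\ge\varepsilon\xi-\tfrac12\varepsilon^2\|a\|^2-\varepsilon^2n\ge\varepsilon\xi-0.06 .$$

Thus $\min(1,L)\ge0.94-\varepsilon|\xi|$. Since $\varepsilon\|a\|\le0.2$, inequality (20) yields

$$\tfrac{100}7\sqrt n\,b\ge0.94\,\alpha^2-0.2\,\alpha\|\xi\|_2.\tag{21}$$

The variable $\xi$ is the conditional expectation of $\operatorname{div}a-\langle z',a\rangle$ given $y$. Also $E\operatorname{div}a=E\langle\zeta,a\rangle\le(K+\alpha^2)/2$. So (F3) and (12) give

$$\|\xi\|_2^2\le\tfrac32\alpha^2+2\gamma+\tfrac12K .$$

Insert $\alpha\|\xi\|_2\le\alpha^2+\frac14\|\xi\|_2^2$ and $\alpha^2=\gamma-b$ into (21):

$$\tfrac{100}7\sqrt n\,b\ge0.565\,\gamma-0.665\,b-0.025\,K .$$

By (18), it follows that $15\sqrt n\,b\ge0.54K-0.565\,d\sqrt K$. Then (19) gives

$$R_1\le n-0.036\frac K{\sqrt n}+3.04\,d\sqrt K+2d^2 .$$

Finally, $3.04\,d\sqrt K\le0.016K/\sqrt n+145\sqrt n\,d^2$. Since $K\ge\sigma^4I_\sigma$, this proves (7). ∎

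### B.2 Part (b)

Take $\sigma=1$ and assume $D<\infty$. Write $\hat s=\hat s_\beta(x)$ and $g=x-\hat s\in\beta\,\partial V(\hat s)$, so that $s-\hat s=g-z$.

We condition on two observations built from the same noise, namely $y_t=s+tz$ for $t=1$ and $t=\beta$. Let $v$ be a function of $y_t$ with $V(v)<\infty$. Lemma 1 and convexity give

$$E\{V(s)-V(v)\mid y_t\}\le n+E\{\langle z/t+h,s-v\rangle\mid y_t\}.\tag{22}$$

In particular $E\{V(s)\mid y_t\}$ is finite. Convexity also gives

$$\langle g,g-z\rangle\le\beta\,[V(s)-V(\hat s)].\tag{23}$$

**First observation.** Take $t=1$ and $v=\hat s$. Then

$$E\{\langle g,g-z\rangle\mid x\}\le\beta n+\beta E\{\langle z+h,g-z\rangle\mid x\}.$$

As $g$ is a function of $x$, this bounds $\|g\|^2$ by a constant times $n+E\{\|z\|^2+\|h\|^2\mid x\}$. So $G=E\|g\|^2$ is finite.

Put $H=E\langle z,g\rangle$, so that $R_\beta-n=G-2H$. Taking expectations and using $E\langle h,z\rangle=0$, we get $G\le(1+\beta)H+\beta\sqrt{DG}$. Hence

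$$R_\beta-n\le\frac{-(1-\beta)G+2\beta\sqrt{DG}}{1+\beta}.\tag{24}$$

**Second observation.** Take $t=\beta$, and let bars denote conditional expectation given $y_\beta$. Choose

$$v=E\{\hat s\mid y_\beta\},\qquad\text{so that}\qquad s-v=\bar g-\beta z-(1-\beta)\bar z .$$

By Jensen's inequality and (23), $V(v)\le E\{V(\hat s)\mid y_\beta\}<\infty$. Put $J=E\|\bar z\|^2$. Combining (22) with (23) and taking expectations gives

$$G-H\le E\langle\bar z,\bar g\rangle-(1-\beta)J+\beta E\langle h,\bar g-(1-\beta)\bar z\rangle .$$

Given $y_\beta$, we have $x=y_\beta+(1-\beta)z$, so $g$ is a monotone function of $z$ by (F1). Thus $E\langle z-\bar z,g\rangle\ge0$, which means $E\langle\bar z,\bar g\rangle\le H$. Hence

$$R_\beta-n\le-(1-\beta)\big(J-\beta\sqrt{DJ}\big)+\beta\sqrt{DG}.\tag{25}$$

**Combination.** Add one third of (24) to two thirds of (25). Use $\beta\sqrt{DJ}\le J/4+\beta^2D$, and maximize over $G\ge0$:

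$$R_\beta-n\le-\frac{1-\beta}2J+\frac{\beta^2D}{1-\beta}\Big[\frac{(2+\beta)^2}{3(1+\beta)}+\frac{2(1-\beta)^2}3\Big].$$

The bracket is convex in $\beta$, and equals $2$ at $\beta=0$ and $3/2$ at $\beta=1$. So it is at most $2$.

Finally, $\bar z=-\beta\nabla\log p_\beta(y_\beta)$, and Fisher information decreases under convolution. So $J=\beta^2I_\beta\ge\beta^2I_1$, which proves (8). ∎

### B.3 Part (c)

If $1-\beta\ge1/(2000\sqrt n)$, then $\kappa\le2001(1-\beta)$, and (3) follows from (8).

Otherwise, use the notation of B.1 with $\lambda=0$ and $\sigma=1$, so that $K=I_1$ and $g=x-\hat s_1=\zeta+w+a$. We have $\hat s_1(x)=\hat s_\beta(x-(1-\beta)g)$. By (F1), therefore, $\|\hat s_\beta-\hat s_1\|\le(1-\beta)\|g\|$.

By (18), both $\|g\|_2$ and $\|w+a\|_2$ are at most $2\sqrt K+\frac32d$. So (6) gives

$$R_\beta-R_1\le3(1-\beta)\big(2\sqrt K+\tfrac32d\big)^2\le19(1-\beta)(K+d^2)\le\frac{K+d^2}{100\sqrt n}.$$

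Together with (7) and $\kappa\le2/\sqrt n$, this proves (3). ∎

## C Proof of Theorem 3

Put $\psi_{0,\sigma}=\nabla\log p_\sigma(x)$, $\psi_\sigma=\nabla\log q_\sigma(x)$ and $\varphi_\sigma=(\hat s_1-x)/\sigma^2$. By (6),

$$R_1=n\sigma^2-\sigma^4\|\psi_{0,\sigma}\|_2^2+\sigma^4\|\varphi_\sigma-\psi_{0,\sigma}\|_2^2 .$$

It therefore suffices to prove three limits in $L^2$.

**First, $\psi_{0,\sigma}\to\psi_0(s)$.** We have $\psi_{0,\sigma}=E\{\psi_0(s)\mid x\}$. Hence $\|\psi_{0,\sigma}-\psi_0(s)\|_2\le\|F(x)-\psi_0(s)\|_2$ for every bounded Lipschitz $F$, and such $F$ are dense in $L^2(p_0)$.

**Second, $\psi_\sigma\to\psi(s)$.** The density $q$ is bounded, and almost surely it is positive and differentiable at $s$. With $z'$ an independent standard gaussian, dominated convergence gives

$$\nabla q_\sigma(x)=\sigma^{-1}E_{z'}\{z'[q(s+\sigma z+\sigma z')-q(s)]\}\to\nabla q(s),$$

and likewise $q_\sigma(x)\to q(s)$. So $\psi_{0,\sigma}-\psi_\sigma\to h(s)$ in probability. Its $L^2$ norm is at most $\|h\|_2$ by (7), so the convergence also holds in $L^2$.

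**Third, $\varphi_\sigma-\psi_\sigma\to0$.** Let $\chi$ be Lipschitz, with values in $[0,1]$ and compact support in $\Omega$. For some $L$ and $\eta>0$, the function $V$ is $L$-Lipschitz on the $\eta$-neighbourhood of this support, and there $\|\varphi_\sigma\|\le L$. As $\varphi_\sigma$ is $\sigma^{-2}$-Lipschitz in $x$, we get $\|\varphi_\sigma\|\le L+\|z\|^2/\eta$ whenever $\chi(s)>0$.

On this event $\hat s_1\to s$ and $-\varphi_\sigma\in\partial V(\hat s_1)$, so $\varphi_\sigma\to\psi(s)$ almost surely. Dominated convergence and the second limit give $E\{\chi(s)\|\varphi_\sigma-\psi_\sigma\|^2\}\to0$.

For the remaining part, (15) rescales to $\|\varphi_\sigma-\psi_\sigma\|^2\le-\operatorname{div}\psi_\sigma\le n/\sigma^2$. Integrating by parts in $s$,

$$E\{(1-\chi)\|\varphi_\sigma-\psi_\sigma\|^2\}\le E\langle(1-\chi)\psi_0-\nabla\chi,\psi_\sigma\rangle\le\big(\|(1-\chi)\psi_0\|_2+\|\nabla\chi\|_2\big)\|\psi_\sigma\|_2 .$$

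The last factor is bounded, so it remains to make the first one small. Let $\rho(s)$ be the distance to $\partial\Omega$. Since $\sqrt{p_0}\in H^1(\mathbb R^n)$ vanishes outside the convex set $\Omega$, Hardy's inequality gives $E\rho^{-2}\le4\int\|\nabla\sqrt{p_0}\|^2<\infty$ (Marcus et al., 1998). Take

$$\chi_k(s)=\omega(k\rho(s))\,[1-\omega(\|s\|/k)],\qquad\omega(t)=\min(1,(t-1)_+),$$

omitting the first factor if $\Omega=\mathbb R^n$. Then $\chi_k\to1$ on $\Omega$, and $\|\nabla\chi_k\|\le2\rho^{-1}\mathbf 1\{\rho\le2/k\}+1/k$. Both norms therefore tend to zero as $k\to\infty$. ∎

## D Proof of Theorem 4

### D.1 Part (a)

Write $s=(u,v)\in\mathbb R\times\mathbb R^{n-1}$, and put $\theta=n^{-1/2}$ and $k=n/r$. For $\varepsilon>0$, define on $\{u\ge0\}$

$$N(s)=\max(ku,\|v\|_\infty/\varepsilon),\qquad p_0\propto e^{-N+\theta ku},\qquad q\propto e^{-N+\theta ku-\sqrt D\,u}.$$

Both are log-concave and integrable. Their ratio is proportional to $e^{\sqrt Du}$, so their score matching distance is $D$.

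**The signal.** Write $e^{-N}=\int_N^\infty e^{-\ell}d\ell$ and integrate out $v$. The pair $(\ell,t)$, where $t=\ell-ku$, then has density proportional to

$$\ell^{n-1}e^{-\ell}e^{\theta(\ell-t)},\qquad0\le t\le\ell .$$

Given $\ell$, the variable $t$ is a truncated exponential with mean at most $\sqrt n$. The marginal of $\ell$ is the Gamma$(n,1)$ density reweighted by the increasing function $e^{\theta\ell}-1$. It thus stochastically dominates that Gamma law, and $E(n-\ell)_+\le\sqrt n/2$. Since $(n-ku)_+\le(n-\ell)_++t$, we get

$$E(r-u)_+\le1.5\,\theta r.\tag{26}$$

The law of $(u,v/\varepsilon)$ does not depend on $\varepsilon$. So the estimator $(x_1,0)$ has error $1+O(\varepsilon^2)$, and $R_*\le2$ for small $\varepsilon$.

**The estimate.** Put $S=\beta(k-\theta k+\sqrt D)$. Since $\beta(k+\sqrt D)=r$, we have $S\ge r-\theta r$. After dropping the normalizing constant from $V$,

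$$\beta V(u,v)\ge\beta V(u,0)=Su,\qquad V(u,v)\ge(1-\theta)\|v\|_\infty/\varepsilon .$$

Keep $(u,v/\varepsilon,z)$ fixed and let $\varepsilon\to0$. By these inequalities, $\hat s_\beta$ stays bounded and its last $n-1$ coordinates tend to zero. Every limit point of its first coordinate then minimizes $Su'+\frac12(x_1-u')^2$ over $u'\ge0$. So that coordinate tends to $\hat u=(u+z_1-S)_+$. Now

$$u-\hat u=\min(u,S-z_1)\ge r-(r-u)_+-\theta r-(z_1)_+ .$$

Since $r^2\ge n/2$, we have $E(z_1)_+=(2\pi)^{-1/2}\le0.6\,\theta r$. With (26), this gives $E(u-\hat u)\ge(1-3.1\theta)r$. By Fatou's lemma and Jensen's inequality,

$$\liminf_{\varepsilon\to0}R_\beta\ge(1-3.1\theta)^2r^2>(1-8\theta)r^2 .$$

Any sufficiently small $\varepsilon$ proves part (a). ∎

### D.2 Part (b)

Take $D=0$ in part (a). Then $I_1\ge n-2$ and $R_\beta\ge\beta n-8\sqrt n$. Hence

$$A_1\le\frac{n(1-\beta+8\theta)}{n-2}\le9\kappa .$$

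Next choose $r^2=n(1+32\kappa)$, which corresponds to $\sqrt D=(r^2/\beta-n)/r$. Then $D\le4n(33\kappa)^2$. As $8\theta\le1/2$ and $\theta\le\kappa$, part (a) gives

$$R_\beta-n\ge n\,[32\kappa(1-8\theta)-8\theta]\ge8n\kappa .$$

Therefore $A_2\ge8n\kappa/D\ge1/(545\kappa)$. ∎

## References

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics*, 49:1864–1903.

Bobkov, S. G. and Ledoux, M. (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geometric and Functional Analysis*, 10:1028–1052.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. of Functional Analysis*, 22:366–389.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Annals of Mathematical Statistics*, 42:855–903.

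Burger, M. and Lucka, F. (2014). Maximum a posteriori estimates in linear inverse problems with log-concave priors are proper Bayes estimators. *Inverse Problems*, 30:114004.

Durmus, A. and Moulines, É. (2019). High-dimensional Bayesian inference via the unadjusted Langevin algorithm. *Bernoulli*, 25:2854–2882.

Gribonval, R. (2011). Should penalized least squares regression be interpreted as maximum a posteriori estimation? *IEEE Trans. on Signal Processing*, 59:2405–2410.

Huggins, J. H., Kasprzak, M., Campbell, T., and Broderick, T. (2018). Practical bounds on the error of Bayesian posterior approximations: A nonasymptotic approach. arXiv:1809.09505.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *J. of Machine Learning Research*, 6:695–709.

Hyvärinen, A. (2008). Optimal approximation of signal priors. *Neural Computation*, 20:3087–3110. Preprint dated 27 October 2006.

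Liang, W., Wen, C., and Lu, J. (2026). The prior-force family of implicit denoiser priors and its decisions in linear inverse problems. arXiv:2611.00183.

Marcus, M., Mizel, V. J., and Pinchover, Y. (1998). On the best constant for Hardy's inequality in $\mathbb R^n$. *Trans. of the American Mathematical Society*, 350:3237–3255.

Moreau, J.-J. (1965). Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 93:273–299.

Oymak, S. and Hassibi, B. (2016). Sharp MSE bounds for proximal denoising. *Foundations of Computational Mathematics*, 16:965–1029.

Pereyra, M. (2019). Revisiting maximum-a-posteriori estimation in log-concave models. *SIAM J. on Imaging Sciences*, 12:650–670.

Raphan, M. and Simoncelli, E. P. (2011). Least squares estimation without priors or supervision. *Neural Computation*, 23:374–420.

Shoushtari, S., Liu, J., Hu, Y., and Kamilov, U. S. (2022). Deep model-based architectures for inverse problems under mismatched priors. arXiv:2207.13200.

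Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9:1135–1151.

Vincent, P. (2011). A connection between score matching and denoising autoencoders. *Neural Computation*, 23:1661–1674.

Wibisono, A. (2025). Mixing time of the proximal sampler in relative Fisher information via strong data processing inequality. arXiv:2502.05623.
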